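\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,times}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmin}{\tau_{\min}}
\def\done{\hspace*{\fill}$\square$}
\def\header{\par\vspace{2.5mm}\noindent}
\algtext*{EndFor}
\algtext*{EndIf}

\title{Influence Maximization beyond the Triggering Model:\\
Subquadratic Time for Submodular Thresholds\\ with In-Weight at Most One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization seeks $k$ seeds that start the largest expected cascade in a network with $n$ nodes and $m$ edges. The greedy approach gives a $(1-1/e-\eps)$-approximation whenever every node has a monotone submodular activation function. Near-linear time, however, has been achieved through reverse reachable sets, which are defined only for the smaller class of {\em triggering models}. Outside that class, the published bounds allow for $\Omega(n)$ simulations of the whole network.

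This paper carries reverse sampling beyond the triggering model. We allow arbitrary directed graphs and arbitrary monotone submodular activation functions, accessed through a constant-time incremental oracle. We require that the {\em in-weight} $\beta$, the largest sum of single-neighbor activation probabilities at a node, is at most $1$, as it is in the linear threshold and weighted cascade models. We show that every such model has random {\em reverse paths} that contain each node with exactly the probability that this node activates the target, and that one can be sampled with $O(\log n)$ simulations. For every budget $k$, we obtain a $(1-1/e-\eps)$-approximation with high probability in
\[
\tO\big((m+n)\cdot\min\{(1-\beta)^{-2},\,n^{2/3}\}\big)
\]
expected time, where $\tO$ hides factors polynomial in $\log n$ and $1/\eps$. This is near-linear for every fixed $\beta<1$, and subquadratic by a polynomial factor at $\beta=1$. When out-degrees are bounded, the time improves to $\tO(n\cdot\min\{(1-\beta)^{-1},\sqrt n\})$.
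\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a social network in which the adoption of a product spreads at random from person to person. The {\em influence maximization} problem is to choose $k$ initial adopters so that the expected number of eventual adopters is as large as possible.

Kempe et al.\ \cite{KKT03} pose this problem for a hierarchy of diffusion models. At the bottom are the independent cascade (IC) and linear threshold (LT) models. Both are {\em triggering models}, in which each node draws a random set of neighbors and adopts as soon as one of them does. At the top is the {\em general threshold model}, in which a node responds to its active neighbors through an arbitrary monotone function. Mossel and Roch \cite{MR10} prove that the expected spread is submodular whenever these functions are. The greedy approach therefore gives a $(1-1/e-\eps)$-approximation for all {\em submodular threshold models}.

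Fast algorithms cover much less. Borgs et al.\ \cite{Borgs14} introduce reverse sampling for the IC model. Tang et al.\ \cite{TIM} turn it into the {\em TIM} algorithm, which handles triggering models in $\tO(k(m+n))$ time. Recently, Seddighin \cite{Sed26} and Zhang \cite{Zhang26} remove the factor $k$. All of these methods represent the spread as a coverage function, and that representation is lost under very simple changes to the model. It already fails for an LT node that stops listening after two of its three neighbors have adopted. For such models, the best published algorithms \cite{SCK20,SHEN26} simulate cascades from each candidate seed, and their time bounds are at least $n(m+n)$.

\header
{\bf Our Contributions.} We show that the triggering assumption can be replaced by a numerical condition. Let the {\em in-weight} $\beta$ be the maximum, over nodes $v$, of the sum of the probabilities with which the individual neighbors of $v$ would activate it. We assume $\beta\le1$, and nothing else beyond monotonicity and submodularity. Both models in the experiments of Tang et al.\ meet this condition. So does every model obtained from them by keeping the single-neighbor probabilities and changing how the neighbors combine, as long as returns diminish.

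The results below use the oracle model of Section~\ref{sec:def}. They hold for every $k$ and on graphs with cycles.
\begin{enumerate}
\item For $\beta\le1$, we construct {\em reverse paths}, an exact substitute for reverse reachable sets in the estimation of marginal gains. Sampling one takes $O(\log n)$ simulations (Theorem~\ref{thm:path}).

\item For $\beta<1$, we compute a $(1-1/e-\eps)$-approximation with high probability in $\tO((m+n)/(1-\beta)^2)$ expected time (Theorem~\ref{thm:sub}). The bound is independent of $k$ because, as we prove, the greedy approach can ignore rare large cascades.

\item For $\beta\le1$, we obtain the same guarantee in $\tO((m+n)\,n^{2/3})$ expected time, and in $\tO(n^{3/2})$ expected time when out-degrees are bounded (Theorem~\ref{thm:crit}). No limit on the length of a cascade is assumed.
\end{enumerate}
To our knowledge, these are the first subquadratic bounds for this class of models. We do not reach near-linear time at $\beta=1$, and our results do not apply when $\beta>1$.

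\section{Preliminaries}\label{sec:prelim}

This section defines the problem, recalls the tools that we use, and explains why reverse reachable sets are unavailable.

\subsection{Problem Definition}\label{sec:def}

Let $G=(V,E)$ be a directed graph without self-loops, with $n\ge2$ nodes and $m$ edges. Each node $v$ has a monotone submodular {\em activation function} $f_v:2^V\to[0,1]$ that depends only on the in-neighbors of $v$ and satisfies $f_v(\emptyset)=0$. It also draws a threshold $\theta_v$ uniformly from $(0,1]$, independently of the other nodes. A seed set $S$ spreads in rounds:
\[
C_0=S,\qquad C_{i+1}=C_i\cup\{v: f_v(C_i)\ge\theta_v\}.
\]
The final set is the {\em cascade} $C(S)$. It is the smallest superset $X$ of $S$ that contains every $v$ with $f_v(X)\ge\theta_v$, so it does not depend on the order in which active nodes are processed. The {\em spread} of $S$ is $\sigma(S)=\E|C(S)|$. Given $1\le k\le n$, we seek at most $k$ seeds whose spread is close to $\OPT=\max_{|S|=k}\sigma(S)$. Note that $\OPT\ge k$. We write $X+u$ for $X\cup\{u\}$.

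\begin{definition}[In-Weight]
Let $w(u,v)=f_v(\{u\})$. The in-weight of the model is $\max_v\sum_u w(u,v)$.
\end{definition}
Throughout, $\beta\in(0,1]$ is an upper bound on the in-weight. For example, the in-weight is at most $1$ if $f_v(X)=\phi_v(\sum_{u\in X}a_{uv})$, where $a_{uv}\ge 0$, $\sum_u a_{uv}\le1$, and $\phi_v$ is concave and nondecreasing with $0\le\phi_v(y)\le y$. It is also at most $1$ if $f_v$ is the rank function of any matroid on the in-neighbors of $v$, divided by the in-degree.

\header
{\bf Cost Model.} An oracle stores a set of in-neighbors for each node $v$. In constant time, we can insert a neighbor, delete one, or read the value of $f_v$ on the stored set. One simulation then takes $O(m+n)$ time. If an oracle operation costs $Q$, our time bounds are multiplied by $Q$. Arithmetic and uniform random numbers have unit cost. The target failure probability is $n^{-\ell}$ with $\ell\ge1$, and $\tO$ hides factors polynomial in $\log n$, $1/\eps$, and $\ell$. We let $\Delta$ be one plus the maximum out-degree, so that $m+n\le n\Delta$.

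\subsection{Known Tools}\label{sec:tools}

We use three published results.
\begin{itemize}
\item {\em The Mossel--Roch theorem} \cite{MR10}: $\sigma$ is monotone and submodular. In particular, $\sigma(T)\le|T|\cdot\OPT/k$ whenever $|T|\ge k$.
\item {\em Harris's inequality} \cite{Harris60}: if $X$ is a nondecreasing and $Y$ a nonincreasing bounded function of independent real random variables, then $\E[XY]\le\E[X]\,\E[Y]$.
\item {\em The Chernoff bound} \cite{MR95}: if $X$ is a sum of independent $[0,1]$-valued variables, $M\ge\E[X]$, and $0<\delta\le1$, then $\Pr[|X-\E X|>\delta M]\le2\exp(-\delta^2M/3)$.
\end{itemize}
We also need to continue a cascade that has stopped. Given an outcome $A$ of $C(S)$ with positive probability, the {\em residual model} has node set $V\setminus A$ and activation functions
\begin{equation}\label{eq:res}
f^A_v(X)=\frac{f_v(A\cup X)-f_v(A)}{1-f_v(A)}.
\end{equation}
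\begin{lemma}\label{lem:res}
Conditioned on $C(S)=A$, the set $C(S\cup T)\setminus A$ is the cascade of $T\setminus A$ in the residual model, simultaneously for all $T$. The residual model is a submodular threshold model with in-weight at most $\beta$.
\end{lemma}
All proofs are deferred to the appendix.

\subsection{The Limit of Reverse Reachable Sets}

In a triggering model, every target $t$ has a random {\em reverse reachable (RR) set} $R$ such that $\Pr[R\cap S\ne\emptyset]=\Pr[t\in C(S)]$ for all $S$ \cite{Borgs14,TIM}. {\em TIM} samples many such sets and solves maximum coverage on them. In our setting, no such random set need exist.

\begin{example}\label{ex:one}\em
Let $t$ have in-neighbors $x_1,x_2,x_3$, and let $f_t(X)=\min\{|X|,2\}/3$ for each set $X$ of them. Let each $x_i$ have a single in-neighbor $u$, with $w(u,x_i)=1$. The in-weight is $1$. An RR set of $t$ would contain each $x_i$ with probability $1/3$ and meet each pair with probability $2/3$. The three events $x_i\in R$ would thus be disjoint, and $R$ would always meet $\{x_1,x_2,x_3\}$. Yet these three seeds activate $t$ with probability only $2/3$. \done
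\end{example}

\section{Proposed Solution}\label{sec:solution}

Our solution gives up estimating the spread of all seed sets from one sample. Instead, it estimates the marginal gains of all nodes, adds a batch of seeds, and repeats this $\tO(1)$ times. To keep the variance small, it cuts cascades off at an integer size $B$, and works with the {\em truncated gain}
\begin{equation}\label{eq:gain}
g_B(u\mid S)=\E\big[\min\{|C(S+u)|-|C(S)|,\;B\}\big].
\end{equation}
We first construct reverse paths, then use them to estimate truncated gains, and finally show that truncated gains suffice for selecting seeds. Table~\ref{tbl:notation} collects the notation.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}\hline
{\bf Notation} & {\bf Description}\\\hline
$C(S)$, $\sigma(S)$ & the cascade of $S$ and its expected size\\\hline
$w(u,v)$ & the probability $f_v(\{u\})$\\\hline
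$\beta$ & an upper bound on $\sum_u w(u,v)$ for all $v$\\\hline
$\Delta$ & one plus the maximum out-degree\\\hline
$g_B(u\mid S)$ & the marginal gain of $u$, truncated at $B$ (Equation~\ref{eq:gain})\\\hline
$P_F(u)$ & the nodes that precede $u$ in the process forced by a forest $F$\\\hline
$W_F$, $w(F)$ & see Equation~\ref{eq:W}\\\hline
$D$ & $\lceil 6\ln n/(1-\beta)\rceil$, defined for $\beta<1$\\\hline
\end{tabular}
\caption{Notation.}\label{tbl:notation}
\end{table}

\subsection{Reverse Paths}\label{sec:paths}

Order the nodes of a cascade by round, breaking ties by a fixed order on $V$. Let $P(u)$ be the set of nodes that precede $u$. The {\em parent} of an active non-seed $v$ is the unique active node $u$ with
\[
f_v(P(u))<\theta_v\le f_v(P(u)+u).
\]
It belongs to the round just before that of $v$. The edges from parents to children form the {\em activation forest}, whose roots are the seeds.

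To find the probability that the activation forest contains a given forest $F$ with root set $S$, we use the {\em process forced by $F$}. In this process, each node of $F$ becomes active exactly in the round equal to its depth in $F$, whatever its threshold. All other nodes follow the usual rule. The process depends only on the thresholds outside $V(F)$, and its final set is $C(V(F))$. Let $P_F(u)$ be the set of nodes that precede $u$ in it, and define
\begin{equation}\label{eq:W}
W_F=\prod_{(u,v)\in F}\big(f_v(P_F(u)+u)-f_v(P_F(u))\big),\qquad
w(F)=\prod_{(u,v)\in F}w(u,v).
\end{equation}

\begin{lemma}\label{lem:forest}
Let $F$ be a forest with root set $S$.
\begin{enumerate}
\item[(a)] Given the thresholds outside $V(F)$, the activation forest of $S$ contains $F$ with probability $W_F$. When it does, the real and forced processes coincide.
\item[(b)] $W_F\le w(F)$, and $W_F$ is nondecreasing in each threshold.
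\end{enumerate}
\end{lemma}

The quantity $w(F)$ has a simple meaning. Let each node $v$ independently {\em point} to at most one in-neighbor, choosing $u$ with probability $w(u,v)$. This is possible because $\beta\le1$. Then $w(F)$ is the probability that every non-root of $F$ points to its parent. The {\em reverse walk} from $t$ follows pointers, and stops when there is none or when it would repeat a node. In the LT model, this walk is the RR set of $t$.

In other models the walk goes too far, since it ignores the diminishing returns between competing neighbors. Algorithm~\ref{alg:path} corrects this by cutting the walk at a random position. The key observation is that, for fixed thresholds, starting the forced process one step further back only makes the competitors arrive earlier. A single cut therefore gives the right probability to every node of the walk, and it can be found by binary search.

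\begin{algorithm}[t]
\caption{ReversePath $(t,B)$}\label{alg:path}
\begin{algorithmic}[1]
\State Generate a reverse walk $t=v_0,v_1,\dots,v_r$, stopping once it has $B$ nodes.
\State Draw fresh thresholds (lazily) and a uniform $\xi\in(0,1]$.
\State Let $\gamma_i$ denote the path $v_i\to v_{i-1}\to\dots\to v_0$, rooted at $v_i$.
\State Let $a_i$ denote $W_{\gamma_i}/w(\gamma_i)$ if $|P_{\gamma_i}(t)|<B$, and $0$ otherwise.
\State Find the largest $j$ with $a_j\ge\xi$ by binary search, using the same thresholds throughout.
\State \Return $R=\{v_0,\dots,v_j\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:path}
In a submodular threshold model with in-weight at most $1$, the set $R$ returned by Algorithm~\ref{alg:path} satisfies, for every node $u$,
\[
\Pr[u\in R]=\Pr[\,t\text{ is among the first $B$ nodes of }C(\{u\})\,].
\]
In particular, $\Pr[u\in R]=\Pr[t\in C(\{u\})]$ when $B=n$. After $O(m+n)$ preprocessing, the algorithm runs $O(\log n)$ forced processes and takes $\tO(\min\{m+n,B\Delta\})$ time.
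\end{theorem}

\begin{example}\em
In Example~\ref{ex:one}, the reverse walk is $t,x_i,u$ for a uniformly random $i$. Take $B=n$. In the process forced by $u\to x_i\to t$, the nodes $x_1,x_2,x_3$ all become active in round $1$, say in this order. The marginal contribution of $x_3$ to $f_t$ is zero. The algorithm thus keeps $u$ exactly when $i\le2$, which has the correct probability $2/3$. \done
\end{example}

\subsection{Gain Estimation}\label{sec:est}

We estimate truncated gains by averaging independent trials. A trial samples $A=C(S)$ and then proceeds in one of two ways.
\begin{itemize}
\item A {\em forward trial} takes each $u\notin A$ in turn, continues the cascade from $u$, records the number of new nodes capped at $B$, and undoes the continuation.
\item A {\em reverse trial} selects each $t\notin A$ independently with probability $1/B$, and runs Algorithm~\ref{alg:path} from $t$ in the residual model. For each $u$, it records $B$ times the number of reverse paths that contain $u$.
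\end{itemize}
Both record $0$ for the nodes of $A$. Forward trials are cheap when cascades are short. At $\beta=1$ they can take quadratic time, as a directed path shows. Reverse trials are cheap when $B$ is large or out-degrees are small.

Given $\tau>0$, we call an estimate $\hat g$ of a number $g$ {\em accurate} if $|\hat g-g|\le\eps\max\{g,\tau\}$.

\begin{lemma}\label{lem:est}
Let $0<\tau\le B\le n$ and $0<\rho<1$. With probability at least $1-\rho$, we can obtain accurate estimates of $g_B(u\mid S)$ for all $u$, in expected time
\[
\tO\left(\frac B\tau\cdot\min\left\{\frac{m+n}{1-\beta},\;\frac{(m+n)n}{B},\;n\Delta\right\}\cdot\log\frac n\rho\right).
\]
Given nodes $z_1,\dots,z_r$ with $r\le n$, the same holds for the $r$ numbers $g_B(z_i\mid S\cup\{z_1,\dots,z_{i-1}\})$.
\end{lemma}
Here and below, $1/(1-\beta)=\infty$ when $\beta=1$.

\subsection{Node Selection}\label{sec:select}

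The number of trials in Lemma~\ref{lem:est} is proportional to $B/\tau$, so $B$ should be close to the size $\tau$ of the gains that we are looking for. The difficulty is that a truncated gain can be far below the true gain. A node may owe its gain to a rare event in which the existing seeds fail to reach a large part of the network. Detecting such events node by node would need more trials as $k$ grows.

We show that these events are negligible {\em jointly}, although they need not be negligible for each node. The following notion makes this precise.

\begin{definition}[Saturation]
A set $S$ is $(x,b)$-saturated if $\sigma(S\cup Z)\le\sigma(S)+x+b|Z|$ for all $Z\subseteq V$.
\end{definition}
By submodularity, supersets of an $(x,b)$-saturated set are $(x,b)$-saturated.

Two lemmas prepare the argument. The first adapts the antisense coupling of Mossel and Roch \cite{MR10} to any number of phases.

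\begin{lemma}\label{lem:ends}
Let $T_0,\dots,T_r$ be fixed node sets, and let $Y_i=|C(T_0\cup\dots\cup T_i)|-|C(T_0\cup\dots\cup T_{i-1})|$. For every fixed $H\subseteq\{0,\dots,r\}$, the sum $\sum_{i\in H}Y_i$ is stochastically dominated by $|C(\bigcup_{i\in H}T_i)|$.
\end{lemma}

\begin{corollary}\label{cor:mono}
If $S\subseteq S'$, then $g_B(u\mid S')\le g_B(u\mid S)$.
\end{corollary}

The second says that good luck helps a seed set no more than a few extra seeds would. For $\beta<1$, let $D=\lceil6\ln n/(1-\beta)\rceil$.

\begin{lemma}\label{lem:moment}
Let $\beta<1$ and $b\ge1$. If $\sigma(T\cup Z)\le a+b|Z|$ for all $Z$, then $\E\big[|C(T)|^j\big]\le(a+bjD)^j$ for every integer $j\ge1$.
\end{lemma}

Now add the nodes of any set $Z$ to $S$, one at a time. Few of them can contribute more than $B$ new nodes each. Lemmas~\ref{lem:ends} and~\ref{lem:moment} are strong enough for a union bound over all choices of these few nodes. This yields our main structural result.

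\begin{lemma}\label{lem:sat}
Let $0<\delta\le1/10$ and $b\ge1$, and let $S$ be $(x,b)$-saturated. Suppose that either $B=n$, or $\beta<1$ and $B\ge4bD\delta^{-2}\ln(n/\delta)$. If $g_B(u\mid S)\le b'$ for every node $u$, then $S$ is $(x',b')$-saturated, where
\[
x'=x+5\delta(\sigma(S)+x)+2\delta.
\]
\end{lemma}

Lemma~\ref{lem:sat} lets us lower the slope $b$ step by step, while the slack $x$ stays small. Algorithm~\ref{alg:select} does so. Its outer structure is known: it combines decreasing thresholds \cite{BV14} with random batches \cite{BRS19,CDK21}, as Spaeh et al.\ \cite{SHEN26} do for influence maximization. We assume $\eps\le1/100$, and set
\[
J=\lceil\eps^{-1}\ln(n/\eps)\rceil+1,\qquad \delta=\frac{\eps}{12J},\qquad I=\lceil c\,\ell J\rceil
\]
for a sufficiently large absolute constant $c$. At threshold $\tau$, we truncate at
\begin{equation}\label{eq:B}
B=\min\Big\{n,\;\big\lceil4\max\{2\tau,1\}\,D\,\delta^{-2}\ln(n/\delta)\big\rceil\Big\},
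\end{equation}
with $B=n$ if $\beta=1$. The seeds are kept in a list, and repeated nodes count against the budget.

\begin{algorithm}[t]
\caption{BatchSelection $(k,\tmin)$}\label{alg:select}
\begin{algorithmic}[1]
\State Let $S$ be empty.
\For{$\tau=n,\,(1-\eps)n,\,(1-\eps)^2n,\dots$ while $\tau\ge\tmin$}
  \State Set $B$ by Equation~\ref{eq:B}, and let $U=V$.
  \For{at most $I$ iterations}
    \State Estimate $g_B(u\mid S)$ for all $u$. Remove from $U$ the nodes with estimate below $(1+4\eps)\tau$.
    \State If $U=\emptyset$, go to the next value of $\tau$.
    \State Draw $z_1,\dots,z_r$ independently and uniformly from $U$, where $r=k-|S|$.
    \State Estimate each $g_B(z_i\mid S\cup\{z_1,\dots,z_{i-1}\})$. Call $i$ {\em good} if its estimate is at least $\tau$.
    \State Let $i^*$ be the largest $i\in\{0,\dots,r\}$ such that at least $(1-\eps)i$ of $1,\dots,i$ are good.
    \State Append $z_1,\dots,z_{i^*}$ to $S$. If $|S|=k$, \Return $S$.
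  \EndFor
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:select}
Let $\beta\le1$, $\eps\le1/100$, and $\eps\le\tmin\le n$. With probability at least $1-n^{-\ell}/3$, Algorithm~\ref{alg:select} returns at most $k$ seeds with
\[
\sigma(S)\ge(1-1/e-11\eps)\,\OPT-2k\tmin.
\]
Its expected running time is
\[
\tO\left(\min\left\{\frac{m+n}{(1-\beta)^2},\;\frac{n\Delta}{1-\beta},\;\frac{(m+n)n}{\tmin}\right\}\right).
\]
\end{theorem}

\subsection{Putting It Together}

Run Algorithm~\ref{alg:select} with $\tmin=\eps$. Since $\OPT\ge k$, the additive loss in Theorem~\ref{thm:select} is at most $2\eps\,\OPT$. Dividing $\eps$ by a constant gives the following result.

\begin{theorem}\label{thm:sub}
Consider a submodular threshold model with in-weight at most $\beta<1$, given by the oracle of Section~\ref{sec:def}. For every $k$ and $\eps\in(0,1)$, a $(1-1/e-\eps)$-approximate seed set can be found with probability at least $1-n^{-\ell}$, in expected time
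\[
\tO\left(\min\left\{\frac{m+n}{(1-\beta)^2},\;\frac{n\Delta}{1-\beta}\right\}\right).
\]
\end{theorem}

\section{Extension to In-Weight One}\label{sec:ext}

The usual normalization of edge weights gives $\beta=1$, where cascades can last for $n$ rounds. The last time bound of Theorem~\ref{thm:select} still applies, and it is good when the spread per seed, $\OPT/k$, is large. We now show that when $\OPT/k$ is small, the model can be replaced by one with $\beta<1$.

\subsection{Damping}\label{sec:damp}

To {\em damp} a node $v$ by $\eta$ is to replace $f_v$ with $(1-\eta)f_v$. Let $\sigma_\eta$ and $\OPT_\eta$ be the spread and the optimum when all nodes are damped. Clearly $\sigma_\eta\le\sigma$. Damping can ruin a particular optimal solution, for example one that relies on a long chain. We will show that a few extra seeds repair the damage.

The first step bounds the harm of disabling a node by the gain from seeding it. Let $\sigma^{-z}$ be the spread when $f_z$ is replaced by the zero function.

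\begin{lemma}\label{lem:corr}
Let $z\notin S$ and $q=\Pr[z\in C(S)]$. Then
\[
(1-q)\big(\sigma(S)-\sigma^{-z}(S)\big)\le q\big(\sigma(S+z)-\sigma(S)\big).
\]
\end{lemma}

Thus a node that is usually inactive is either worth seeding or cheap to damp. The nodes that are usually active number only $O(\OPT)$, and a small random sample of them cuts almost all long activation paths through them. Together, these observations give the following lemma.

\begin{lemma}\label{lem:damp}
Let $\beta\le1$, $\eps\le1/10$, and $\mu\ge\OPT/k$. If $\eta=\eps^2/(4\mu\ln(n/\eps))$, then $\OPT_\eta\ge(1-6\eps)\,\OPT$.
\end{lemma}

\subsection{The Complete Algorithm}

Since $\OPT$ is unknown, the algorithm has two phases, governed by a parameter $\nu\in[1,n]$.
\begin{enumerate}
\item {\bf Large Spread.} Run Algorithm~\ref{alg:select} with $\tmin=\eps\nu$, obtaining $S_1$. Estimate $\sigma(S_1)$ by simulation. If the estimate is at least $2k\nu$, return $S_1$.
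\item {\bf Small Spread.} Otherwise, damp all nodes as in Lemma~\ref{lem:damp} with $\mu=6\nu$. Run Algorithm~\ref{alg:select} on the damped model with $\beta=1-\eta$ and $\tmin=\eps$, and return its output.
\end{enumerate}
Choosing $\nu=n^{1/3}$ or $\nu=n^{1/2}$ balances the two phases.

\begin{theorem}\label{thm:crit}
Consider a submodular threshold model with in-weight at most $1$, given by the oracle of Section~\ref{sec:def}. For every $k$ and $\eps\in(0,1)$, a $(1-1/e-\eps)$-approximate seed set can be found with probability at least $1-n^{-\ell}$, in expected time
\[
\tO\big(\min\{(m+n)\,n^{2/3},\;\Delta\,n^{3/2}\}\big).
\]
\end{theorem}

\section{Theoretical Comparisons}\label{sec:compare}

\noindent
{\bf Comparison with Simulation-Based Methods.} Tang et al.\ \cite{TIM} bound the time of the original greedy approach by $\tO(k^3mn^2/\OPT)$. Sadeh et al.\ \cite{SCK20} reduce the number of sampled threshold vectors when the number of rounds is limited. Spaeh et al.\ \cite{SHEN26} save a further factor of about $k$. Given a bound $\Sigma$ on the variance of marginal gains, for which $n\cdot\OPT$ is always valid, they use $\tO(1+k^2\Sigma/\OPT^2)$ samples and evaluate each on up to $n$ seed sets. With $O(m+n)$ time per evaluation, all of these bounds are at least $n(m+n)$.

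These methods also apply when $\beta>1$. For $\beta\le1$ and fixed $\eps$, Theorem~\ref{thm:crit} improves on $n(m+n)$ by a factor of $n^{1/3-o(1)}$ for every $k$. For fixed $\beta<1$, Theorem~\ref{thm:sub} is within polylogarithmic factors of the input size. When $k=1$ and $\beta<1$ is fixed, forward simulation with a variance bound is already fast. The difficult cases are large $k$ and $\beta=1$.

\header
{\bf Comparison with Reverse Reachable Sets.} For the IC and LT models, the algorithms based on RR sets \cite{TIM,Zhang26} remain preferable. They are near-linear without any condition on the in-weight, and they depend on $\eps$ more mildly than ours does. They cannot be applied to the model of Example~\ref{ex:one}. The budget-independent algorithms \cite{Sed26,Zhang26} also cap their traversals, but their analyses rely on the coverage representation. Lemma~\ref{lem:sat} does not.

\section{Additional Related Work}\label{sec:related}

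Kempe et al.\ \cite{KKT05} study the decreasing cascade model, a subclass of the submodular threshold models. LT models with non-uniform threshold distributions are studied statistically in \cite{GLT}. Within triggering models, later work improves the sample size of {\em TIM} \cite{IMM}, and speeds up RR sampling when incoming probabilities have a bounded sum \cite{Guo20}.

Several of our proofs build on earlier ideas. For LT, Lemma~\ref{lem:forest} reduces to the expression of the spread as a sum over simple paths \cite{SIMPATH}, and our pointers are the live edges of \cite{KKT03}. Lemma~\ref{lem:moment} uses the moment method of Janson et al.\ \cite{JOR04} for upper tails, and is related to the tree-graph bounds of Aizenman and Newman \cite{AN84}. A variance bound for general diffusion models appears in \cite{SCK20}, and a tail bound for IC in \cite{SHEN26}. Both are stated in terms of the number of rounds and the largest single-node spread. We need a bound in terms of marginal gains.

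\section{Conclusion}\label{sec:conclusion}

We have shown that reverse sampling does not require the triggering model. When the in-weight is at most $1$, every submodular threshold model has exact reverse paths. In the incremental oracle model, this leads to a $(1-1/e-\eps)$-approximation for every budget in $\tO((m+n)n^{2/3})$ expected time. For every fixed in-weight below $1$, the time is near-linear. The work is theoretical: we have not optimized the large powers of $1/\eps$ and $\log n$, and we report no experiments. The main question that we leave open is whether near-linear time is possible at in-weight exactly $1$.

\appendix
\section*{Appendix}

\noindent
{\bf Proof of Lemma~\ref{lem:res}.}
The event $C(S)=A$ says that $S$ activates all of $A$ using only nodes of $A$, and that $\theta_v>f_v(A)$ for all $v\notin A$. The first condition involves only thresholds in $A$. Given the event, the thresholds outside $A$ are therefore independent and uniform on the intervals $(f_v(A),1]$. Rescaling these intervals to $(0,1]$ gives Equation~\ref{eq:res}. The functions $f_v^A$ are monotone and submodular. By submodularity,
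\[
\sum_{u\notin A}\big(f_v(A+u)-f_v(A)\big)\le\sum_{u\notin A}w(u,v)\le\beta-\sum_{u\in A}w(u,v)\le\beta-f_v(A).
\]
Since $\beta\le1$, this is at most $\beta(1-f_v(A))$. \done

\header
{\bf Proof of Lemma~\ref{lem:forest}.}
Fix the thresholds outside $V(F)$. For each edge $(u,v)$ of $F$, let
\[
I_v=\big(f_v(P_F(u)),\;f_v(P_F(u)+u)\big].
\]
If the activation forest contains $F$, then each node of $F$ is activated in the round equal to its depth. The two processes then coincide, by induction on rounds, and $\theta_v\in I_v$ for every non-root $v$ of $F$.

Conversely, suppose that $\theta_v\in I_v$ for all these $v$, and that the processes agree through round $i$. Let $(u,v)\in F$. If $v$ has depth $i+1$, then $P_F(u)+u\subseteq C_i$, so $v$ is activated in round $i+1$. If $v$ is deeper, then $C_i\subseteq P_F(u)$, so it is not. Nodes outside $F$ follow the same rule in both processes. Hence the processes agree in all rounds, and $u$ is the parent of $v$. The product of the lengths of the intervals $I_v$ is $W_F$, which proves (a).

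By submodularity, each factor of $W_F$ is at most $w(u,v)$. Raising a threshold can only delay activations in the forced process, while the rounds of the nodes of $F$ stay fixed. So each $P_F(u)$ with $u\in V(F)$ can only shrink, and each factor can only grow. This proves (b). \done

\header
{\bf Proof of Theorem~\ref{thm:path}.}
We first show that $1=a_0\ge a_1\ge\dots\ge a_r$. Number the rounds of the process forced by $\gamma_{i+1}$ from $-1$, and compare it with the process forced by $\gamma_i$. The nodes $v_0,\dots,v_i$ have the same rounds in both, and $v_{i+1}$ is active from the start in the former. By induction on rounds, every node is activated at least as early in the former. Hence
\[
P_{\gamma_{i+1}}(v_h)\supseteq P_{\gamma_i}(v_h)\qquad(0\le h\le i).
\]
By submodularity, the factor of each edge of $\gamma_i$ is no larger in $W_{\gamma_{i+1}}$ than in $W_{\gamma_i}$. The new edge contributes exactly $w(v_{i+1},v_i)$. Also, $t$ has at least as many predecessors as before. Thus $a_{i+1}\le a_i$.

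It follows that the binary search is valid, and that $v_i\in R$ if and only if $a_i\ge\xi$. A simple path $\gamma$ from $u$ to $t$ with at most $B$ nodes is traced by the beginning of the reverse walk with probability $w(\gamma)$. Longer paths have $|P_\gamma(t)|\ge B$. The walk is independent of the thresholds and of $\xi$, so
\[
\Pr[u\in R]=\sum_{\gamma:\,u\to t}\E\big[W_\gamma\cdot\mathbf 1\{|P_\gamma(t)|<B\}\big],
\]
where paths with $w(\gamma)=0$ contribute nothing by Lemma~\ref{lem:forest}(b). By Lemma~\ref{lem:forest}(a), each term is the probability that, in the cascade of $u$, the activation path of $t$ is $\gamma$ and fewer than $B$ nodes precede $t$. These events are disjoint, which gives the identity.

For the time bound, precompute the prefix sums of $w(\cdot,v)$ at each node, so that a pointer takes $O(\log n)$ time. To evaluate $a_i$, process the nodes of the forced process in order, using a priority queue. Stop when $t$ is next or $B$ nodes have been processed, and undo the oracle insertions. This touches $O(\min\{m+n,B\Delta\})$ nodes and edges. \done

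\header
{\bf Proof of Lemma~\ref{lem:est}.}
We average $N=O((B/\tau)\eps^{-2}\log(n/\rho))$ trials. A forward trial records a value in $[0,B]$ with mean $g_B(u\mid S)$, so the Chernoff bound and a union bound give accuracy. The trial scans the out-edges of $v\notin A$ once for each $u$ whose continuation reaches $v$. By Theorem~\ref{thm:path} in the residual model, the expected number of such $u$ is at most the expected number of nodes on a reverse walk, which is at most $\sum_{i\ge0}\beta^i$. The expected cost of the trial is thus $O((m+n)/(1-\beta))$.

Consider a reverse trial. Given $A$, the number of paths containing $u$ is a sum of independent Bernoulli variables. By Theorem~\ref{thm:path} and Lemma~\ref{lem:res}, its conditional mean is
\[
\frac1B\,\E\big[\min\{|C(S+u)|-|C(S)|,B\}\;\big|\;C(S)=A\big]\in[0,1].
\]
Apply the Chernoff bound with relative error $\eps/3$ twice: first to the sum of these conditional means over the $N$ trials, and then to the total count given all the sets $A$. This gives accuracy. The residual weights take $O(m+n)$ time to compute, and at most $n/B$ paths are sampled in expectation. So the expected cost of the trial is $\tO(\min\{(m+n)n/B,\,n\Delta\})$.

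For the last claim, one simulation adds $z_1,\dots,z_r$ to $S$ in turn and records all $r$ truncated increments in $O(m+n)$ time. We average $N$ such simulations. \done

\header
{\bf Proof of Lemma~\ref{lem:ends}.}
Simulate the process in phases. Phase $i$ activates the inactive nodes of $T_i$, and then processes active nodes one at a time until none is left unprocessed. Let $P$ be the set of nodes processed so far. Each inactive node $v$ keeps an interval of length $1-f_v(P)$ that contains $\theta_v$, initially $(0,1]$. When $u$ is processed, we cut a piece of length $f_v(P+u)-f_v(P)$ from one end of this interval, and activate $v$ if the piece contains $\theta_v$.

If we always cut from the lower end, phase $i$ activates exactly $Y_i$ nodes. Given the history, the thresholds of the inactive nodes are independent and uniform on their intervals. The distribution of the history therefore does not depend on which ends we cut.

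Cut from the lower end in the phases of $H$, and from the upper end in the others. Let $P_H\subseteq P$ consist of the nodes processed in phases of $H$. By submodularity, the total length cut from the lower end at $v$ is at most $f_v(P_H)$ at all times. So a node $v$ activated in a phase $i\in H$ either belongs to $T_i$ or satisfies $\theta_v\le f_v(P_H)$. By induction, all these nodes belong to the cascade of $\bigcup_{i\in H}T_i$ under the thresholds $\theta$. \done

\header
{\bf Proof of Corollary~\ref{cor:mono}.}
Condition on $C(S)=A$. Apply Lemma~\ref{lem:ends} in the residual model, with $T_0=S'\setminus A$, $T_1=\{u\}\setminus A$, and $H=\{1\}$. Since $\min\{\cdot,B\}$ is nondecreasing, the claim follows by averaging over $A$. \done

\header
{\bf Proof of Lemma~\ref{lem:moment}.}
Let $Y=|C(T)|$. We may assume $T\ne\emptyset$, so that $Y\ge1$. As $\E[Y]\le a$ and $bD\ge1$, it suffices to prove that
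\begin{equation}\label{eq:rec}
\E[Y^{i+1}]\le(a+biD+1)\,\E[Y^i]\qquad(i\ge1).
\end{equation}
The power $Y^i$ counts tuples $\mathbf t=(t_1,\dots,t_i)$ of active nodes. Let $\mathcal F(\mathbf t)$ be the family of forests with root set $T$ that consist of $T$ and the paths from the roots to $t_1,\dots,t_i$. If the nodes of $\mathbf t$ are all active, the activation forest contains exactly one member of $\mathcal F(\mathbf t)$. Otherwise it contains none. By Lemma~\ref{lem:forest}(a),
\[
\E[Y^i]=\sum_{\mathbf t}\sum_{F\in\mathcal F(\mathbf t)}\E[W_F],\qquad
\E[Y^{i+1}]=\sum_{\mathbf t}\sum_{F\in\mathcal F(\mathbf t)}\E\big[W_F\cdot|C(V(F))|\big].
\]
The factor $W_F$ is nondecreasing in the thresholds, and $|C(V(F))|$ is nonincreasing. By Harris's inequality, each term of the second sum is at most $\E[W_F]\,\sigma(V(F))$. If $F$ has at most $iD$ edges, then $\sigma(V(F))\le a+biD$. These forests contribute at most $(a+biD)\,\E[Y^i]$.

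Each larger forest contributes at most $n\cdot w(F)$. Fix $\mathbf t$. The pointers agree with at most one member of $\mathcal F(\mathbf t)$. The sum of $w(F)$ over the larger forests is therefore at most the probability that the reverse walks from $t_1,\dots,t_i$ use more than $iD$ distinct pointers. Reveal these walks in turn. Each newly examined node has a pointer with probability at most $\beta$, and a walk ends at a missing pointer. So the number of pointers is dominated by a sum of $i$ independent copies of a variable $X$ with $\Pr[X\ge y]=\beta^y$ for $y=0,1,\dots$. Since $\E[\beta^{-X/2}]=1+\sqrt\beta\le2$, Markov's inequality bounds the probability by $2^i\beta^{iD/2}\le2^in^{-3i}$. Over all $n^i$ tuples, the larger forests contribute at most $n\cdot n^i\cdot2^in^{-3i}\le1\le\E[Y^i]$. This proves Equation~\ref{eq:rec}. \done

\header
{\bf Proof of Lemma~\ref{lem:sat}.}
Let $a=\sigma(S)+x$, and fix $Z=\{u_1,\dots,u_r\}$. Define $Y_0,\dots,Y_r$ as in Lemma~\ref{lem:ends}, with $T_0=S$ and $T_i=\{u_i\}$. Let $H^*=\{i\ge1:Y_i>B\}$ and $L=\sum_{i\in H^*}Y_i$. By Corollary~\ref{cor:mono},
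\[
\sigma(S\cup Z)\le\E[Y_0+L]+\sum_{i=1}^r\E[\min\{Y_i,B\}]\le\E[Y_0+L]+b'|Z|.
\]
It remains to show that $\E[Y_0+L]\le(1+5\delta)a+2\delta$. If $B=n$, then $L=0$ and we are done.

Otherwise, let $\Lambda=\ln(n/\delta)$. Fix $H\subseteq\{1,\dots,r\}$, and put $h=|H|$ and $j=\lceil2(h+1)\Lambda/\delta\rceil$. The set $S\cup\{u_i:i\in H\}$ satisfies the hypothesis of Lemma~\ref{lem:moment} with $a+bh$ in place of $a$. By that lemma, Lemma~\ref{lem:ends}, and Markov's inequality,
\[
\Pr\Big[Y_0+\sum_{i\in H}Y_i>(1+\delta)(a+bh+bjD)\Big]\le(1+\delta)^{-j}\le(\delta/n)^{h+1}.
\]
Summed over all $H$, these probabilities are at most $(\delta/n)(1+\delta/n)^n\le2\delta/n$. Since $Y_0+L\le n$, the exceptional event contributes at most $2\delta$ to $\E[Y_0+L]$.

Outside this event, the bound holds for all $H$, including $H^*$. We have $j\le3(h+1)\Lambda/\delta$, and hence
\[
(1+\delta)(bh+bjD)\le4(h+1)bD\Lambda/\delta\le\delta B(h+1).
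\]
As $B|H^*|\le L$, this gives
\[
Y_0+L\le(1+\delta)a+\delta L+\delta B.
\]
If $B\le2a$, it follows that $Y_0+L\le\frac{1+3\delta}{1-\delta}\,a\le(1+5\delta)a$. If $B>2a$, it follows that $L=0$. Indeed, $L>0$ would imply $L>B$, and then $L\le\frac{1+\delta}{1-2\delta}\,a\le 2a<B$. In this second case, $\E[Y_0+L]\le\sigma(S)+2\delta$. Both cases give the required bound. \done

\header
{\bf Proof of Theorem~\ref{thm:select}.}
There are at most $J$ thresholds and at most $2IJ$ calls to Lemma~\ref{lem:est}. Take $\rho=n^{-\ell}/(12IJ)$, so that all estimates are accurate with probability at least $1-n^{-\ell}/6$. Equation~\ref{eq:B} and $\tau\ge\tmin\ge\eps$ give $B/\tau=\tO(1/(1-\beta))$ when $\beta<1$. The three time bounds follow from the three terms in Lemma~\ref{lem:est}.

Accuracy has the following consequences for a truncated gain $g$. In Line~5, a node with $g<(1+2\eps)\tau$ is removed, and a removed node has $g\le(1+6\eps)\tau$. In Line~8, an index with $g\ge(1+2\eps)\tau$ is good, and a good index has $g\ge(1-\eps)\tau$.

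{\em Termination of the inner loop.} Consider one batch. Call $u\in U$ {\em weak at step $i$} if $g_B(u\mid S\cup\{z_1,\dots,z_i\})<(1+2\eps)\tau$. Let $j\ge0$ be the first step at which more than $\eps|U|/4$ nodes are weak, or $j=r$ if there is none. For $1\le i\le j$, given the earlier draws, $z_i$ is weak at step $i-1$ with probability at most $\eps/4$. The indicators of these events can thus be coupled below independent Bernoulli variables of mean $\eps/4$. The running averages of the latter form a reverse martingale. By Doob's maximal inequality, they ever exceed $\eps$ with probability at most $1/4$.

If they do not, and the estimates are accurate, then $i^*\ge j$. In that case either the budget is filled, or, by Corollary~\ref{cor:mono}, the next execution of Line~5 removes more than an $\eps/4$ fraction of $U$. After $O(\eps^{-1}\log n)$ such successes, $U$ is empty. Each batch succeeds with conditional probability at least $3/4$. By the Chernoff bound and our choice of $I$, every inner loop empties $U$ or fills the budget, except with a further probability of at most $n^{-\ell}/6$. We assume from now on that neither failure occurs.

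{\em Saturation.} We claim that while $\tau=(1-\eps)^in$, the set $S$ is $(x_i,(1+8\eps)\tau)$-saturated, where $x_i=12i\delta\,\OPT$. Note that $x_i\le\eps\,\OPT$ for $i\le J$. The claim is trivial for $i=0$, and it is preserved when seeds are added. Once $U$ is empty, Corollary~\ref{cor:mono} gives $g_B(u\mid S)\le(1+6\eps)\tau$ for all $u$. Apply Lemma~\ref{lem:sat} with $b=\max\{2\tau,1\}$. Since $\sigma(S)$, $x_i$, and $1$ are all at most $\OPT$, the set $S$ is $(x_{i+1},(1+6\eps)\tau)$-saturated. As $1+6\eps\le(1+8\eps)(1-\eps)$, the claim holds at the next threshold.

{\em Approximation.} Let $\Gamma=(1-\eps)\OPT-\sigma(S)$. Before each batch, saturation gives $\Gamma\le(1+8\eps)\tau k$. True gains are at least truncated gains, so the batch increases $\sigma(S)$ by at least $(1-\eps)^2\tau i^*$. If $\Gamma\ge0$, this is at least $(1-10\eps)\Gamma i^*/k$. If the budget is filled, the batch sizes sum to $k$, and in the end
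\[
\Gamma\le e^{-1+10\eps}\,\OPT\le(1/e+10\eps)\,\OPT.
\]
If it is not filled, the last threshold is below $\tmin/(1-\eps)$, and the final saturation bound gives $\Gamma\le2k\tmin$. The stated guarantee holds in both cases. \done

\header
{\bf Proof of Lemma~\ref{lem:corr}.}
Let $A$ be the cascade of $S$ when $z$ is disabled. Let $\phi=f_z(A)$, using the original function $f_z$, and let $Y=|C(S+z)|-|A|$. Neither depends on $\theta_z$. If $\theta_z\le\phi$, then $C(S)=C(S+z)$, and otherwise $C(S)=A$. Therefore
\begin{equation}\label{eq:linear}
q=\E[\phi],\qquad\sigma(S)-\sigma^{-z}(S)=\E[\phi Y],\qquad\sigma(S+z)-\sigma(S)=\E[(1-\phi)Y].
\end{equation}
The lemma is thus equivalent to $\E[\phi Y]\le\E[\phi]\,\E[Y]$.

Reveal $A$ by examining, one at a time, the edges from active nodes to inactive nodes other than $z$. At any moment, let $A'$ be the active set. For each inactive $v$, let $P_v\subseteq A'$ contain the tails of the edges examined at $v$. Given the history, the thresholds of the inactive nodes are independent and uniform on $(f_v(P_v),1]$. The rest of the process is therefore the cascade of $A'$ in a submodular threshold model, whose functions are given by Equation~\ref{eq:res} with $P_v$ in place of $A$, and by zero at $z$.

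Consider an examination at $v$ for which both outcomes are possible. Let $\sigma'$ be the spread in the model that results from failure. After success, the rest of the process is the cascade of $A'+v$ in the same model, since the function of a seed is irrelevant. By monotonicity, the conditional expectation of $\phi$ is at least as large after success as after failure. The conditional expectations of $Y$ after success and after failure are, respectively,
\[
\sigma'(A'+v+z)-\sigma'(A'+v)\quad\text{and}\quad\sigma'(A'+z)-\sigma'(A').
\]
By the Mossel--Roch theorem, the first is at most the second. So at every step, the increments of the Doob martingales of $\phi$ and $Y$ have a nonpositive product. The final history determines $\phi$. Hence the covariance of $\phi$ and $Y$ is the sum of the expectations of these products, and it is nonpositive. \done

\header
{\bf Proof of Lemma~\ref{lem:damp}.}
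Start with an optimal set $T$ of $k$ seeds and an empty set $K$. Visit each node $z\notin T$ once. Let $q_z$ be the probability that the current $T$ activates $z$ in the current model, and proceed as follows.
\begin{enumerate}
\item If $q_z>1/2$, put $z$ into $K$.
\item Otherwise, if adding $z$ to $T$ increases the current spread by more than $3\mu$, add it.
\item Otherwise, damp $z$ by $\eta$.
\end{enumerate}
By Equation~\ref{eq:linear}, damping $z$ loses an $\eta$ fraction of what disabling it would lose. By Lemma~\ref{lem:corr}, the loss in the third case is at most $6\eta\mu q_z\le\eps q_z$.

Now let $T$ be the final set, with $|T|=(1+y)k$. Let $\sigma'$ be the spread in the final model, and let $s=\sigma(T)$ be the spread in the original model. Each $q_z$ is at most the probability that the final $T$ activates $z$ in the original model, so $\sum_zq_z\le s$. Hence $|K|\le2s$, and, since $\mu k\ge\OPT$,
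\[
(1+3y)\,\OPT-\eps s\le\sigma'(T)\le s\le(1+y)\,\OPT.
\]
This gives $1+3y\le(1+\eps)(1+y)$, so $y\le\eps$. Consequently,
\[
|T|\le(1+\eps)k,\qquad|K|\le3\mu k,\qquad\sigma'(T)\ge(1-1.1\eps)\,\OPT.
\]

Let $Z$ contain each node of $K$ independently with probability $p=\eps/(3\mu)$, and put $T'=T\cup Z$. Then $\E|T'|\le(1+2\eps)k$. Let $h=\lceil\ln(n/\eps)/p\rceil$, so that $\eta h\le\eps$. Consider the cascade of $T'$ in the partly damped model. Call a path from a seed {\em long} if at least $h$ of its non-root nodes lie in $K$. Non-root nodes of an activation path are not seeds. By Lemma~\ref{lem:forest}, the probability that a given node $t$ has a long activation path is thus at most the probability that the reverse walk from $t$ meets at least $h$ nodes of $K$, with none of the first $h$ in $Z$. The walk is independent of $Z$, so this is at most $(1-p)^h\le\eps/n$. Averaged over $Z$, the expected number of active nodes whose paths are not long is therefore at least $\sigma'(T)-\eps$.

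Finally, damp the remaining nodes, namely those of $K\cup T$. This has no effect on seeds. Let $F$ consist of $T'$ and one path that is not long. Damping a node outside $F$ amounts to dividing its threshold by $1-\eta$, which cannot decrease $W_F$, by the proof of Lemma~\ref{lem:forest}(b). Damping a non-root node of $F$ multiplies $W_F$ by $1-\eta$, and this happens fewer than $h$ times. So $W_F$ keeps at least a $(1-\eta)^h\ge1-\eps$ fraction of its value. Summing over these paths with Lemma~\ref{lem:forest}(a), and using $\OPT\ge1$, we get
\[
\E[\sigma_\eta(T')]\ge(1-\eps)(1-2.1\eps)\,\OPT.
\]
On the other hand, $\sigma_\eta(T')\le|T'|\cdot\OPT_\eta/k$, whose expectation is at most $(1+2\eps)\,\OPT_\eta$. It follows that $\OPT_\eta\ge(1-6\eps)\,\OPT$. \done

\header
{\bf Proof of Theorem~\ref{thm:crit}.}
Run the algorithm with $\eps\le1/100$. By the Chernoff bound, $\tO(n/\nu)$ simulations estimate $\sigma(S_1)$ to within $\frac14\max\{\sigma(S_1),k\nu\}$, except with probability $n^{-\ell}/3$. Assume that this estimate and both runs of Algorithm~\ref{alg:select} succeed, which has probability at least $1-n^{-\ell}$. By Theorem~\ref{thm:select},
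\begin{equation}\label{eq:phase}
\sigma(S_1)\ge(1-1/e-11\eps)\,\OPT-2\eps k\nu.
\end{equation}
If $S_1$ is returned, then $\OPT\ge\sigma(S_1)\ge k\nu$, and the ratio is at least $1-1/e-13\eps$.

Otherwise $\sigma(S_1)\le\frac83k\nu$, and Equation~\ref{eq:phase} gives $\OPT\le6k\nu$. So Lemma~\ref{lem:damp} applies with $\mu=6\nu$. As $\OPT_\eta\ge k$, the output $S_2$ of the second phase satisfies
\[
\sigma(S_2)\ge\sigma_\eta(S_2)\ge(1-1/e-13\eps)\,\OPT_\eta\ge(1-1/e-19\eps)\,\OPT.
\]
Dividing $\eps$ by a constant gives the claimed ratio.

The first phase takes $\tO((m+n)n/\nu)$ expected time. In the second, $1/\eta=\tO(\nu)$, so Theorem~\ref{thm:select} gives $\tO(\min\{(m+n)\nu^2,\,n\Delta\nu\})$. For $\nu=n^{1/3}$, the total is $\tO((m+n)n^{2/3})$. For $\nu=n^{1/2}$, it is $\tO(\Delta n^{3/2})$, because $m+n\le n\Delta$. \done

\end{document}
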